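# The computational cost of noisy covariates for multiple heterogeneous networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a smooth multi-graphon from $m$ networks on the same $n$ nodes, when each network carries a noisy measurement of its latent position. Gaussian measurement error is known to force logarithmic rates in nonparametric regression. We show that for networks a logarithmic rate arises for purely computational reasons. Without limits on computation, the edge probabilities can be estimated at a polynomial rate, and the covariates are not needed. In polynomial time, we attain the rate $(\log\log n/\log n)^{2\beta}$, where $\beta$ is the smoothness in the network position, without knowing $\beta$ or the error distribution. For Gaussian errors of any fixed variance, this rate cannot be improved by low-degree polynomials once the average degree is polynomially smaller than $m^{-1/2}$. When $m$ and $n$ are comparable, it cannot be improved in that regime by any polynomial-time estimator, under the standard hardness hypothesis for noisy 3-XOR. Above the threshold $m^{-1/2}$, the same estimator converges at a polynomial rate.

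## 1 Introduction

Collections of networks on a common set of nodes are rarely identically distributed. The multi-graphon of Chandna and Maugis [6] describes such data by giving each node a latent position $x_i$ and each network a latent position $z_l$. Nodes $i$ and $j$ are joined in network $l$ with probability $\rho f(x_i,x_j;z_l)$. For cross-sectional data, a network-level covariate $w_l$, such as the age of a subject, serves as a noisy measurement of $z_l$.

The estimator of [6] locates the nodes using the average network and then regresses the edges on the node positions and on $w_l$. Even with exact node positions, such a regression targets $\mathbb E[f(x_i,x_j;z_l)\mid x_i,x_j,w_l]$, so its bias does not vanish. We ask what the measurement error costs if the data are used in the best possible way.

For scalar responses the answer is classical. With Gaussian errors, a regression function can only be estimated at a logarithmic rate [8]. In the related problem of density deconvolution, compact support improves the rate but leaves it logarithmic [16]. A network, however, contains many edges, each of which carries information about $z_l$. To read that information one must know how the nodes are organized, and this has to be learned by pooling networks whose differences may cancel.

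Minimax rates are known for single graphons [10] and for networks observed at known times [17]. Recent estimators for multiple heterogeneous networks include [11, 20]. For a single smooth graphon, Luo and Gao [15] give low-degree evidence of a gap between two polynomial rates.

The closest work to ours is that of Lei, Zhang and Zhu [13], on a two-block model with two types of network. If the types are known, the blocks are easily recovered once $nm\rho\to\infty$. If they are unknown, efficient recovery is possible when $n\rho\sqrt m$ is large [12] and is hard for low-degree polynomials when it is small. Side information also eases computation in spiked tensor models [21]. A noisy covariate lies between the two cases of [13], and these works do not determine the resulting nonparametric rate.

We find that an efficient estimator must pay for a deconvolution problem that an unrestricted estimator avoids. For example, let $m=n$ and $\rho=n^{-b}$, and let the errors be Gaussian with any fixed positive variance. Our results on the worst-case mean squared error are then as follows.

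| Sparsity | Unrestricted estimators | Polynomial-time estimators |
|---|---|---|
| $0<b<3/2$ | polynomially small | polynomially small |
| $3/2<b<2$ | polynomially small | of exact order $(\log\log n/\log n)^{2\beta}$ |

The upper bounds are unconditional. The lower bound in the last cell assumes that noisy 3-XOR is hard. To our knowledge, it is the first rate for a smooth graphon-type model shown to be computationally optimal by an average-case reduction.

Barak and Moitra [4] connected XOR problems with sparse tensor estimation. The difficulty here is that XOR hides symmetric signs, whereas deconvolution hides a variable that is only guaranteed to have conditional mean nearly zero. We simulate such a variable using one additional noisy equation per network.

## 2 Model Elicitation

Fix $\beta\ge1$ and $L\ge2$. Let $\|\cdot\|_\beta$ be the usual Hilbert norm of the Sobolev space $H^\beta[0,1]$, for which $\|1\|_\beta=1$.

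**Definition 1 (Smooth multi-graphons).** The class $\mathcal F$ consists of the functions $f:[0,1]^3\to[0,L]$ that are symmetric in their first two arguments and satisfy
$$|f(x,y;z)-f(x',y;z)|\le L|x-x'|,\qquad \|f(x,y;\cdot)\|_\beta\le L .$$

**Definition 2 (Networks with noisy covariates).** Let $x_1,\dots,x_n,z_1,\dots,z_m$ be i.i.d. uniform on $[0,1]$. Let $w_l=z_l+\xi_l$, where the errors $\xi_l$ are i.i.d. and independent of the positions. Given these variables, the entries
$$A_{ijl}\sim\mathrm{Bernoulli}\big(\rho f(x_i,x_j;z_l)\big),\qquad i<j,\ l\in[m],$$
are independent. We observe the covariates $w_l$ and the symmetric adjacency matrices $A_l$, which have zero diagonals.

We take $\rho\le1/L$ and $L$ as known, and assume that $\mathbb E|\xi|^\kappa<\infty$ for some $\kappa\in(0,1]$. By Gaussian errors we mean $\xi\sim N(0,\sigma^2)$ with $\sigma>0$ fixed, as in the simulations of [6].

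Let $F(z)$ be the matrix with off-diagonal entries $f(x_i,x_j;z)$ and zero diagonal, and put $F_l=F(z_l)$. As in [6], the target is the array $F=(F_1,\dots,F_m)$. We write
$$\|G\|^2=\frac1{n^2m}\sum_{i,j,l}G_{ijl}^2,\qquad \mathrm{MSE}_f(\hat F)=\mathbb E\|\hat F-F\|^2,\qquad r_n=\Big(\frac{\log\log n}{\log n}\Big)^{2\beta}.$$

Throughout, we assume that for some fixed $\gamma\in(0,1]$,
$$m\le n^2,\qquad \min(m,\ nm\rho,\ n^2\rho)\ge n^\gamma. \tag{2.1}$$
Here $nm\rho$ and $n^2\rho$ are the orders of the numbers of edges per node and per network. Constants $c,C$ depend only on the fixed parameters and the error distribution. All statements hold for $n$ large enough.

**Definition 3 (Covariate modulus).** For $0<\delta\le1$, let
$$\omega(\delta)=\sup\Big\{\|h\|_2:\ \|h\|_\beta\le1,\ \ \mathbb E\big|\mathbb E[h(z)\mid w]\big|\le\delta\Big\}.$$

This is a modulus of continuity in the sense of [7]. It measures how large a smooth network effect can be while remaining almost invisible in a regression on $w$. Constant functions and rescaling show that $\omega(\delta)\ge\delta$ and $\omega(2\delta)\le2\omega(\delta)$.

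**Proposition 1.** *For every error distribution and all small $\delta$,*
$$\omega(\delta)\le C\Big(\frac{\log\log(1/\delta)}{\log(1/\delta)}\Big)^{\beta}.$$
*For Gaussian errors, the reverse inequality holds with a constant $c>0$.*

This order is familiar from deconvolution under compact support [16]. We include a proof because we need an explicit extremal function.

## 3 Latent subspace estimation via slicing

Our first step estimates a subspace of $\mathbb R^n$ that nearly contains the columns of every $F(z)$. Averaging all networks can erase this subspace. For instance, $1+\frac12\cos(2\pi x)\cos(2\pi y)\cos(2\pi z)$ has a constant average over $z$. We therefore average within slices of the covariate, as in sliced inverse regression [14]. The slice averages are biased for $F$, but we use only their eigenvectors. We also include the bias-adjusted sum of squares of Lei and Lin [12].

Put $K=\lfloor n^{\gamma/30}\rfloor$.

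**Algorithm 1 (Subspace estimator).** *Input:* $(A_l,w_l)_{l\in S}$, where $S$ is one half of $[m]$.

1. Cut $[-K,K)$ into $2K^2$ intervals $I$ of length $1/K$, and form
$$\hat B_I=\frac1{\rho|S|}\sum_{l\in S}\mathbf 1\{w_l\in I\}A_l .$$
2. Form $\hat Q=(n\rho^2|S|)^{-1}\sum_{l\in S}W_l$, where $W_l$ is $A_l^2$ with its diagonal set to zero.
3. From each of these matrices, take the $K^{12}$ eigenvectors whose eigenvalues are largest in absolute value.

*Output:* the orthogonal projection $\Pi$ onto the span of all these vectors.

**Proposition 2.** *Uniformly over $f\in\mathcal F$, with probability at least $1-CK^{-2}$,*
$$\frac1{n^2}\int_0^1\|(\mathrm{Id}-\Pi)F(z)\|_{\mathrm F}^2\,dz\le C\,\omega(K^{-\kappa})^2 .$$
*If $n\rho\sqrt m\ge n^\gamma$, the same statement holds with $CK^{-4}$ on the right.*

## 4 Multi-graphon estimation

Given the subspace, each network is estimated from its own edges, as in common subspace models [3]. The covariates play no further part.

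**Algorithm 2 (Multi-graphon estimator).**

1. Split $[m]$ into two halves, and compute $\Pi$ from the first by Algorithm 1.
2. For $l$ in the second half, let $\hat F_l$ be $\rho^{-1}\Pi A_l\Pi$ with its entries truncated to $[0,L]$.
3. Repeat with the halves exchanged.

This runs in polynomial time and uses neither $\beta$ nor the error distribution.

**Theorem 1.** *Algorithm 2 satisfies*
$$\sup_{f\in\mathcal F}\mathrm{MSE}_f(\hat F)\le C\,\omega(n^{-\gamma\kappa/30})^2\le C'r_n .$$
*If $n\rho\sqrt m\ge n^\gamma$, the supremum is also at most $Cn^{-\gamma/15}$.*

**Remark 1.** Suppose that $|\mathbb Ee^{it\xi}|\ge c(1+|t|)^{-s}$, as for Laplace errors or exact covariates. Every $h$ in Definition 3 then has Fourier transform bounded by $C\min\{\delta(1+|t|)^s,|t|^{-1}\}$. Plancherel's identity gives $\omega(\delta)^2\le C\delta^{1/(s+1)}$, so Algorithm 2 has a polynomial rate throughout (2.1).

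Exhaustive least squares, in the manner of [10, 17], has a polynomial rate whatever the errors.

**Theorem 2.** *Let $N=n^2m\rho$. There is an estimator $\tilde F$, which ignores the covariates, such that*
$$\sup_{f\in\mathcal F}\mathrm{MSE}_f(\tilde F)\le C\Big(N^{-2\beta/(4\beta+1)}+\frac{(n+m)\log n}{N}\Big).$$

By (2.1), this bound is $O(n^{-2/5}+n^{-\gamma}\log n)$.

## 5 Computational lower bounds

For Gaussian errors, Theorems 1 and 2 are far apart when
$$n\rho\sqrt m\le n^{-\gamma}. \tag{5.1}$$
This range meets the sampling regime studied in [6], for example at $m=n^{3/2}$ and $\rho=n^{-15/8}$. We give two lower bounds.

### 5.1 Low-degree estimators

An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in the edge indicators. The coefficients may be arbitrary measurable functions of all the covariates. Degree $O(\log n)$ is a common proxy for polynomial time [18].

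**Theorem 3.** *Assume (5.1). There is an $f\in\mathcal F$, depending on $n$, such that every estimator of degree at most $n^{\gamma/6}$ satisfies*
$$\mathrm{MSE}_f(\hat F)\ge c\,\omega(n^{-4})^2-C/n .$$
*For Gaussian errors, the right side is at least $c'r_n$.*

Thus the same modulus controls both bounds. If $\omega$ decays polynomially, Algorithm 2 has a polynomial rate. If it does not, then under (5.1) no low-degree estimator has one.

### 5.2 Polynomial-time estimators

**Definition 4 (Noisy 3-XOR).** Draw $s\in\{\pm1\}^V$ uniformly. Reveal each three-element set $\{a,b,c\}\subset[V]$ independently with probability $q$. In the *planted* model its label is $y_{abc}=s_as_bs_c$, flipped independently with probability $\eta$. In the *null* model the labels are independent uniform signs. For unrevealed sets we put $y_{abc}=0$.

The following is the usual hardness assumption for this problem, also called sparse learning parity with noise; see [1, 2, 9].

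**Hypothesis X.** There is an $\eta\in(0,1/2)$ with the following property. For each $\varepsilon>0$, every randomized polynomial-time test between the two models has error probabilities summing to more than $1/4$ when $V$ is large and $q\le V^{-3/2-\varepsilon}$.

As usual in reductions involving continuous data, algorithms are given the numerical parameters, may use real arithmetic, and may integrate and sample explicit one-dimensional densities.

**Theorem 4.** *Let the errors be Gaussian, and fix $\eta\in(0,1/2)$. There is a $c>0$ with the following property. Any estimator with $\sup_{f\in\mathcal F}\mathrm{MSE}_f\le c\,r_n$ yields, with one call and polynomial additional time, a test for noisy 3-XOR with*
$$V=n+4\max(n,m),\qquad q=2\rho,$$
*whose error probabilities sum to at most $1/4$.*

If $\rho\max(n,m)^{3/2}\le n^{-\gamma}$, then $q\le V^{-3/2-\gamma/3}$. Theorems 1 and 4 therefore give our main conclusion.

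**Corollary 1.** *Assume Hypothesis X, Gaussian errors, and $\rho\max(n,m)^{3/2}\le n^{-\gamma}$. Then the optimal worst-case mean squared error of polynomial-time estimators is of exact order*
$$\Big(\frac{\log\log n}{\log n}\Big)^{2\beta}.$$

For $m\asymp n$, the sparsity condition is (5.1) up to a constant. At $m=n$ and $\rho=n^{-7/4}$, for instance, this logarithmic rate is to be compared with $O(n^{-1/4}\log n)$ for exhaustive search.

## 6 Conclusion

Network-level covariates are not needed to estimate a smooth multi-graphon at a polynomial rate. Their role in sparse collections is to tell an efficient algorithm which networks to pool. Exact covariates or Laplace errors do this well enough to retain a polynomial rate. Gaussian errors, however small their fixed variance, leave only a logarithmic rate in the settings of Theorem 3 and Corollary 1.

The results are asymptotic, and we have not optimized the polynomial exponents. When $m$ and $n$ have different polynomial orders, the reduction covers only part of (5.1). In the remaining part, our lower bound concerns low-degree estimators only.

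## Appendix A. Proofs

We use four standard facts.

- **(F1)** For $h\in H^\beta$, we have $\|h\|_\infty+\|h'\|_2\le C\|h\|_\beta$.
- **(F2)** The $L^2$ distance from $h$ to the polynomials of degree at most $k$ is at most $Ck^{-\beta}\|h\|_\beta$.
- **(F3)** A ball of $H^\beta$ has an $\varepsilon$-net in the supremum norm with log-cardinality at most $C\varepsilon^{-1/\beta}$ [5].
- **(F4)** Let $X_a$ be independent, centred, symmetric $n\times n$ matrices with $\|X_a\|_{\rm op}\le b$ and $\|\sum_a\mathbb EX_a^2\|_{\rm op}\le v$. Then $\|\sum_aX_a\|_{\rm op}\le C(\sqrt{v\log n}+b\log n)$ with probability at least $1-n^{-10}$ [22].

### Proof of Proposition 1

*Upper bound.* Choose $t_0\in(0,1]$ such that $|\mathbb Ee^{it\xi}|\ge1/2$ for $|t|\le t_0$. Let $h$ be as in Definition 3. Since $|\mathbb E[h(z)e^{itw}]|\le\delta$,
$$\Big|\int_0^1h(z)e^{itz}dz\Big|\le2\delta\qquad(|t|\le t_0).$$

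Put $\tau=t_0/k$ and $Y(z)=\sin(\tau z)/\sin\tau$. This is a diffeomorphism of $[0,1]$. Each derivative of $Y$ and of its inverse is bounded uniformly in $k$. Applying (F2) to $h\circ Y^{-1}$ gives a polynomial $P$ of degree at most $k$ with $\|P\|_2\le C$ and $\|h-P\circ Y\|_2\le Ck^{-\beta}$.

Expansion in Legendre polynomials shows that the absolute values of the coefficients of $P$ sum to at most $C^k$. Hence $P\circ Y$ is a combination of the functions $e^{ir\tau z}$, $|r|\le k$, with absolute coefficients summing to at most $(Ck)^k$. Therefore
$$\|h\|_2^2=\langle h,h-P\circ Y\rangle+\langle h,P\circ Y\rangle\le Ck^{-\beta}\|h\|_2+2(Ck)^k\delta .$$
Take $k=\lfloor\frac12\log(1/\delta)/\log\log(1/\delta)\rfloor$. The last term is then at most $2\sqrt\delta$, and the bound follows.

*Lower bound.* Fix a piecewise monotone $C^\infty$ function $\psi:[0,1]\to[-1,1]$ that vanishes near the endpoints, equals $1$ on some interval, and satisfies $\psi(1-u)=-\psi(u)$. Put $J=3k$, and define $\alpha_0,\dots,\alpha_{J-1}$ by
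$$\sum_j\alpha_jt^j=\Big(\frac{1+t}2\Big)^k(1+t+\dots+t^{2k-1}).$$
This sequence is log-concave, being a convolution of log-concave sequences. It takes values in $[2^{-k},1]$ and equals $1$ for $k\le j<2k$. Define
$$h_k(z)=(-1)^j\alpha_j\,\psi(Jz-j),\qquad z\in I_j=[j/J,(j+1)/J].$$
Differentiating, and interpolating between integer orders, gives
$$\|h_k\|_\infty\le1,\qquad\|h_k\|_2\ge c,\qquad\|h_k\|_\beta\le Ck^\beta. \tag{A.1}$$

The sequence $(-1)^j\alpha_j$ has generating function $2^{-k}(1-t)^k\sum_{i<2k}(-t)^i$. Summing against it thus gives $2^{-k}$ times a signed sum of $2k$ differences of order $k$. A difference of order $k$ and step $1/J$ is $J^{-k}$ times an average of the $k$th derivative. So, for smooth $g$ and $u\in[0,1]$,
$$\Big|\sum_j(-1)^j\alpha_j\,g\Big(\frac{j+u}J\Big)\Big|\le2k(6k)^{-k}\sup_{[0,1]}|g^{(k)}|. \tag{A.2}$$

Let $\phi_\sigma$ be the error density. The Hermite formula and the Cauchy–Schwarz inequality give $\|\phi_\sigma^{(k)}\|_1\le\sigma^{-k}\sqrt{k!}$. Apply the argument for (A.2) to $g(z)=\phi_\sigma(w-z)$, taking $L^1$ norms in $w$, and integrate against $J^{-1}\psi(u)\,du$. We obtain
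$$\mathbb E\big|\mathbb E[h_k(z)\mid w]\big|=\|h_k*\phi_\sigma\|_1\le(6\sigma\sqrt k)^{-k}.$$
This is at most $\delta$ for $k=\lceil3\log(1/\delta)/\log\log(1/\delta)\rceil$ and small $\delta$. The function $h_k/(Ck^\beta)$ then shows that $\omega(\delta)\ge ck^{-\beta}$. ∎

### Proof of Proposition 2

Condition on the node positions, and put
$$B_I=\mathbb E[F(z)\mathbf 1\{w\in I\}],\qquad Q=\frac1n\int_0^1F(z)^2dz.$$

*Step 1: concentration of the slices.* Let $\bar B_I$ be the mean of $\hat B_I$ given all positions and covariates. Apply (F4) to the individual edges, with $b=1$ and $v=Lnm\rho$. With probability at least $1-n^{-10}$,
$$\|\hat B_I-\bar B_I\|_{\rm op}\le Cn\sqrt{\frac{\log n}{nm\rho}}\le\tfrac12nK^{-6}.$$
Also $\sum_I\mathbb E\|\bar B_I-B_I\|_{\rm F}^2\le n^2L^2/|S|$. By Markov's inequality and $m\ge K^{30}$, with probability at least $1-CK^{-2}$ we have $\|\hat B_I-B_I\|_{\rm op}\le nK^{-6}$ for every $I$.

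The $(K^{12}+1)$st singular value of $B_I$ is at most $\|B_I\|_{\rm F}K^{-6}\le LnK^{-6}$. On the preceding event, Weyl's inequality and the definition of $\Pi$ give
$$\|(\mathrm{Id}-\Pi)B_I\|_{\rm op}\le CnK^{-6}. \tag{A.3}$$

*Step 2: passage to the Frobenius norm.* Group the nodes according to $t$ equal intervals of $[0,1]$. Let $P_t$ project onto the vectors that are constant on groups. The Lipschitz condition gives, for $t\le\sqrt n$,
$$\|F(z)(\mathrm{Id}-P_t)\|_{\rm F}^2\le C(n^2t^{-2}+n)\le C'n^2t^{-2}. \tag{A.4}$$
By averaging, the same bound holds for $B_I$. Write $B_I=B_IP_t+B_I(\mathrm{Id}-P_t)$, where the first term has rank at most $t$. With $t=K^4$,
$$\|(\mathrm{Id}-\Pi)B_I\|_{\rm F}^2\le Cn^2(tK^{-12}+t^{-2})\le C'n^2K^{-8}. \tag{A.5}$$

*Step 3: deconvolution.* Let $h\in H^\beta$, extended by zero outside $[0,1]$, and put $g(v)=\mathbb E\,h(v-\xi)$. Then $\int_Ig=\mathbb E[h(z)\mathbf 1\{w\in I\}]$ and $\|g\|_1=\mathbb E|\mathbb E[h(z)\mid w]|$. By (F1), $g$ has total variation at most $C\|h\|_\beta$. Moreover,
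$$\int_{|v|\ge K}|g|\le\|h\|_\infty\,\mathbb P(|w|\ge K)\le C\|h\|_\beta K^{-\kappa}.$$
Comparing $g$ with its average on each slice gives
$$\|g\|_1\le\sum_I\Big|\int_Ig\Big|+CK^{-\kappa}\|h\|_\beta .$$

By homogeneity, $\|h\|_2\le\omega(\delta)\max(\|h\|_\beta,\|g\|_1/\delta)$. Taking $\delta=K^{-\kappa}$ and using the Cauchy–Schwarz inequality,
$$\|h\|_2^2\le C\omega(K^{-\kappa})^2\Big(\|h\|_\beta^2+K^4\sum_I\big(\mathbb E[h(z)\mathbf 1\{w\in I\}]\big)^2\Big).$$
This inequality holds for every $h$. We apply it to each entry of $(\mathrm{Id}-\Pi)F(\cdot)$, with $\Pi$ held fixed, and sum. Since $\|\cdot\|_\beta$ is a Hilbert norm and $\mathrm{Id}-\Pi$ is a contraction, the squared Sobolev norms sum to at most $n^2L^2$. By (A.5), the other terms sum to at most $CK^4\cdot K^2\cdot n^2K^{-8}$. This proves the first claim.

*Step 4: the case $n\rho\sqrt m\ge n^\gamma$.* Condition also on the $z_l$. For $\Delta=C(n\rho+\log n)$, the maximum degree of $A_l$ exceeds $\Delta$ with probability at most $n^{-20}$. Let $W_l'$ be zero on that event and $W_l$ otherwise.

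The matrix $W_l'$ is symmetric with nonnegative entries. Its row sums are at most $\Delta^2$ and have mean at most $(Ln\rho)^2$. Hence $\|W_l'\|_{\rm op}\le\Delta^2$ and $\|\mathbb E(W_l')^2\|_{\rm op}\le\Delta^2(Ln\rho)^2$. By (F4),
$$\frac1{n\rho^2|S|}\Big\|\sum_{l\in S}(W_l'-\mathbb EW_l')\Big\|_{\rm op}\le Cn(\varepsilon+\varepsilon^2),\qquad\varepsilon=\frac{\Delta\sqrt{\log n}}{n\rho\sqrt m}\le\frac{C(\log n)^{3/2}}{n^{\gamma/2}}.$$

Truncation changes each mean by at most $n^{-18}$ in norm, which is negligible since $\rho\ge n^{-2}$. The conditional mean of $\hat Q$ is $\bar Q=(n|S|)^{-1}\sum_{l\in S}F_l^2$ minus a diagonal matrix of norm at most $L^2$. Averaging over the $z_l$ gives $\mathbb E\|\bar Q-Q\|_{\rm F}^2\le n^2L^4/|S|$. Thus $\|\hat Q-Q\|_{\rm op}\le nK^{-6}$ with probability at least $1-CK^{-2}$, and then (A.3) holds for $Q$ as well.

The $j$th eigenvalue of $(\mathrm{Id}-\Pi)Q(\mathrm{Id}-\Pi)$ is therefore at most $\min\{CnK^{-6},\lambda_j(Q)\}$. By (A.4),
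$$\sum_{j>t}\lambda_j(Q)\le\operatorname{tr}\big((\mathrm{Id}-P_t)Q\big)\le Cnt^{-2}.$$
With $t=K^2$ we conclude that
$$\int_0^1\|(\mathrm{Id}-\Pi)F(z)\|_{\rm F}^2dz=n\operatorname{tr}\big((\mathrm{Id}-\Pi)Q(\mathrm{Id}-\Pi)\big)\le Cn^2K^{-4}.\qquad∎$$

### Proof of Theorem 1

Let $l\notin S$. Given the node positions, $(A_l,z_l)$ is independent of $\Pi$. For unit vectors $a,b$, the variance of $a^\top A_lb$ given all positions is at most $2L\rho$. Also $F-\Pi F\Pi$ is the orthogonal sum of $(\mathrm{Id}-\Pi)F$ and $\Pi F(\mathrm{Id}-\Pi)$. Therefore
$$\mathbb E\big[\|\rho^{-1}\Pi A_l\Pi-F_l\|_{\rm F}^2\mid x,\Pi\big]\le2\int_0^1\|(\mathrm{Id}-\Pi)F(z)\|_{\rm F}^2dz+\frac{2L(\operatorname{rank}\Pi)^2}{\rho}.$$
Since $\operatorname{rank}\Pi\le3K^{14}$ and $n^2\rho\ge K^{30}$, the last term is at most $Cn^2K^{-2}$.

Truncation does not increase the error, and it bounds the contribution of the exceptional event in Proposition 2 by $Cn^2K^{-2}$. The claims now follow from Propositions 1 and 2, because $K^{-1}\le\omega(K^{-\kappa})\le2\omega(n^{-\gamma\kappa/30})$. ∎

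### Proof of Theorem 2

Let $\varepsilon=N^{-\beta/(4\beta+1)}$. Form a finite set $\mathcal N$ of arrays with zero diagonals by making the following choices in all possible ways:

- give each node one of $\lceil1/\varepsilon\rceil$ labels;
- give each network a position on a grid of mesh $\varepsilon^2$;
- give each unordered pair of labels a $[0,L]$-valued function from the net in (F3).

Then $\log|\mathcal N|\le C\{\varepsilon^{-2-1/\beta}+(n+m)\log n\}$. By (F1), $f$ is Hölder of order $1/2$ in $z$. So some $G^*\in\mathcal N$ satisfies $\|G^*-F\|\le C\varepsilon$.

Let $\tilde F$ minimize $\|A/\rho-G\|$ over $G\in\mathcal N$. Then
$$\|\tilde F-F\|^2\le\|G^*-F\|^2+2\langle A/\rho-F,\tilde F-G^*\rangle .$$
Given the positions, $\langle A/\rho-F,G-G^*\rangle$ is a sum of independent centred terms bounded by $2L/N$. Its variance is at most $2L\|G-G^*\|^2/N$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$ it is at most
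$$\tfrac18\|G-G^*\|^2+C(\log|\mathcal N|+t)/N$$
for all $G\in\mathcal N$. On this event, $\|\tilde F-F\|^2\le C\varepsilon^2+C(\log|\mathcal N|+t)/N$. Integrating over $t$ completes the proof. ∎

### Proof of Theorem 3

We use the following bound of Schramm and Wein [18, Sections 2.3 and 2.5]. Let $X$ be a random vector with entries in $[\tau_0,\tau_1]\subset(0,1)$. Given $X$, let the $Y_e$ be independent $\mathrm{Bernoulli}(X_e)$ variables, and let $T$ be a function of $X$. Then every polynomial $P$ of degree at most $D$ satisfies
$$\mathbb E(P(Y)-T)^2\ge\mathbb ET^2-\sum_{|H|\le D}\frac{\operatorname{cum}\big(T,(X_e)_{e\in H}\big)^2}{(\tau_0(1-\tau_1))^{|H|}}. \tag{A.6}$$
Here $H$ ranges over sets of coordinates and $\operatorname{cum}$ is the joint cumulant.

Choose $h$ as in Definition 3, with $\delta=n^{-4}$ and $\|h\|_2\ge\omega(n^{-4})/2$. Put $\varphi(x)=\cos2\pi x$ and
$$f(x,y;z)=1+a\,\varphi(x)\varphi(y)h(z). \tag{A.7}$$
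For a small constant $a\le1$, we have $f\in\mathcal F$ and $a\|h\|_\infty\le1/2$. Write $G_e=F_e-1$ for $e=(i,j,l)$ with $i\ne j$.

Let $\mathcal E$ be the event that $|\mathbb E[h(z_l)\mid w_l]|\le m^{-1/4}$ for every $l$. By Markov's inequality, $\mathbb P(\mathcal E^c)\le m^{5/4}n^{-4}\le n^{-3/2}$. Condition on covariates in $\mathcal E$. The latent positions remain independent.

Apply (A.6) with $T=G_{e_0}$ and $X_e=\rho(1+G_e)$, $i<j$. We may take $\tau_0(1-\tau_1)\ge\rho/4$. The empty set contributes $(\mathbb ET)^2=0$. A set $H=\{e_1,\dots,e_{r-1}\}$ with $r\ge2$ contributes at most
$$(4\rho)^{r-1}\operatorname{cum}(G_{e_0},\dots,G_{e_{r-1}})^2 .$$

Expand this cumulant as a sum, over set partitions, of products of moments. The absolute coefficients sum to at most $r^r$. Each moment factors over nodes and networks, with every factor bounded by one in absolute value. If some node occurs just once in $e_0,\dots,e_{r-1}$, every product vanishes, because $\mathbb E\varphi(x)=0$. Otherwise, if exactly $s$ networks occur just once, the cumulant is at most $r^rm^{-s/4}$ in absolute value.

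There are at most $(2r)^{2r}r^r$ patterns of coincidences among the indices. A contributing pattern has at most $r$ distinct nodes and at most $(r+s)/2$ distinct networks. Two nodes and one network are fixed by $e_0$, so the pattern has at most $n^{r-2}m^{(r+s)/2-1}$ realizations. With $\theta=n\rho\sqrt m$, the sum in (A.6) is thus at most
$$\sum_{r=2}^{D+1}\rho\,(16r^5)^r\theta^{r-2}=256\rho\sum_{r=2}^{D+1}r^{10}(16r^5\theta)^{r-2}\le C\rho,$$
since $16(D+1)^5\theta\le1/2$.

Averaging over the covariates, each off-diagonal entry has mean squared error at least $a^2\|h\|_2^2/4-\mathbb P(\mathcal E^c)-C\rho$. Since $\rho\le1/n$ by (5.1), the first claim follows. The Gaussian case follows from Proposition 1. ∎

### Two lemmas for Theorem 4

Call a finite measure *balanced* if it is a nonnegative multiple of the law of a uniformly chosen coordinate of a random vector in $[-1,1]^4$ whose coordinates sum to zero. This is complete mixability [23] with index four and centre zero. Sums of balanced measures are balanced. Symmetric measures on $[-1,1]$ are balanced, through the vectors $(c,c,-c,-c)$.

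Write $\nu^-$ for the reflection of $\nu$ about zero and $|\nu|$ for its mass. For $0<\alpha\le1$, let $U_\alpha$ be the uniform law on $[-\alpha/2,\alpha/2]$, and put
$$\Sigma_\alpha=\delta_0+\delta_\alpha+\delta_{-\alpha}+2U_\alpha,\qquad[M]_\alpha=\frac{|M|}\alpha\,\delta_{\alpha\operatorname{sign}M}.$$
Thus $[M]_\alpha$ is the atom at $\pm\alpha$ with first moment $M$. The first lemma uses dithered rounding [19] to collect asymmetry into such an atom.

**Lemma 1.** *Let $\pi$ be a finite nonnegative measure on $[-\alpha,\alpha]$ with first moment $M$. Then $\pi+|\pi|\Sigma_\alpha$ is the sum of a balanced measure and $[M]_\alpha$.*

*Proof.* Given $c\in[-\alpha,\alpha]$, draw $u\sim U_\alpha$. Let $\chi\in\{0,\pm\alpha\}$ be the multiple of $\alpha$ nearest to $c+u$. Then $u'=c+u-\chi$ has law $U_\alpha$, so $\mathbb E\chi=c$. The coordinates of $(c,u,-u',-\chi)$ sum to zero.

Integrating over $\pi(dc)$ shows that $\pi+2|\pi|U_\alpha+\zeta$ is balanced, where $\zeta$ is a measure on $\{0,\pm\alpha\}$ with mass $|\pi|$ and first moment $-M$. The remainder $|\pi|(\delta_0+\delta_\alpha+\delta_{-\alpha})-\zeta$ is nonnegative, is supported on $\{0,\pm\alpha\}$, and has first moment $M$. It is therefore a symmetric measure plus $[M]_\alpha$. ∎

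From now on the errors are Gaussian, $\lambda=1-2\eta$, and $k=\lceil14\log n/\log\log n\rceil$. Call $w$ *typical* if it lies within $\sigma\sqrt{6\log n}$ of $[0,1]$. This fails with probability at most $2n^{-3}$.

**Lemma 2.** *Let $w$ be typical, and let $\nu$ be the law of $h_k(z)$ given $w$. There is a balanced probability measure $\nu_*$ such that*
$$d_{\rm TV}\big(\nu,\ (1-\eta)\nu_*+\eta\nu_*^-\big)\le n^{-3}.$$
*Its zero-sum random vector can be sampled in polynomial time.*

*Proof.* Let $p(z)\propto\phi_\sigma(w-z)$ be the conditional density of $z$ on $[0,1]$. Put
$$R=2+\sigma\sqrt{6\log n},\qquad\varepsilon=\frac R{\sigma^2J},\qquad p_j=\int_{I_j}p,\qquad\mu_j=\int_{I_j}h_kp .$$
Then $\varepsilon\to0$. Since $p'(z)=\sigma^{-2}(w-z)p(z)$ and $|w-z|\le R-1$, the density changes by a factor of at most $e^\varepsilon$ over a distance $1/J$. It is also at least $e^{-R/\sigma^2}$ everywhere. In particular, $\alpha_jp_j\ge n^{-o(1)}$ for all $j$.

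*Step 1: partial means.* We claim that
$$\Big|\sum_i\mu_i\Big|\le n^{-4+o(1)},\qquad\Big|\sum_{i\le j}\mu_i\Big|+\Big|\sum_{i\ge j}\mu_i\Big|\le C\varepsilon\alpha_jp_j. \tag{A.8}$$

Let $g$ be either $Rp$ or $Rp+\sigma^2p'=(R+w-z)p$. Both functions are positive, log-concave and at most $2Rp$. The normalizing constant of $p$ is at least $\phi_\sigma(R)=n^{-3-o(1)}$. Also $\|\phi_\sigma^{(r)}\|_\infty\le\|\phi_\sigma^{(r+1)}\|_1$ and $k^{k/2}=n^{7+o(1)}$. Hence (A.2) shows that, for every $u\in[0,1]$, the numbers $b_i=\alpha_ig((i+u)/J)$ satisfy
$$\Big|\sum_i(-1)^ib_i\Big|\le n^{-4+o(1)}.$$
Taking $g=Rp$ and integrating against $\psi$ proves the first part of (A.8).

The sequence $b_i$ is log-concave, hence unimodal. If it is nondecreasing up to $j$, its alternating sum over $i\le j$ is at most $b_j$ in absolute value. Otherwise it is nonincreasing from $j$ onwards, and the same bound holds for its alternating sum over $i>j$. In both cases,
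$$\Big|\sum_{i\le j}(-1)^ib_i\Big|\le b_j+n^{-4+o(1)}\le CRJ\alpha_jp_j .$$
Subtracting the two choices of $g$ gives the same bound for $g=\sigma^2p'$.

Let $\Psi(u)=\int_0^u\psi$, which vanishes at $0$ and $1$. Integration by parts gives
$$\mu_i=-J^{-2}\int_0^1\Psi(u)\,(-1)^i\alpha_i\,p'\Big(\frac{i+u}J\Big)du .$$
Summing over $i\le j$ gives the required bound. The sums over $i\ge j$ are treated in the same way, and (A.8) follows.

*Step 2: inverting the noise.* Let $\nu_j$ be the image of $p\mathbf 1_{I_j}dz$ under $h_k$. Put
$$\tilde\nu_j=\frac{\nu_j+\nu_j^-}2+\frac{\nu_j-\nu_j^-}{2\lambda},\qquad\tilde\nu=\sum_j\tilde\nu_j .$$
Then $(1-\eta)\tilde\nu+\eta\tilde\nu^-=\nu$.

Let $\Lambda_\alpha$ be the law of $\alpha\psi(u)$ for uniform $u$. It is symmetric and has atoms at $0$ and $\pm\alpha$. Since $\psi$ is Lipschitz and maps onto $[-1,1]$, this law also dominates a multiple of the uniform law on $[-\alpha,\alpha]$. Thus $\Lambda_\alpha\ge c_0\Sigma_\alpha$, where $c_0>0$ depends only on $\psi$.

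Both $\nu_j$ and $\nu_j^-$ have densities between $p_je^{-\varepsilon}$ and $p_je^{\varepsilon}$ with respect to $\Lambda_{\alpha_j}$. So, for a constant $C_1$,
$$\tilde\nu_j=(1-C_1\varepsilon)p_j\Lambda_{\alpha_j}+\pi_j, \tag{A.9}$$
where $\pi_j\ge0$ is supported on $[-\alpha_j,\alpha_j]$, has mass $C_1\varepsilon p_j$, and has first moment $\mu_j/\lambda$. In particular, $\tilde\nu$ is a probability measure.

*Step 3: moving the asymmetry to the centre.* Put $M_j=\lambda^{-1}\sum_{i\le j}\mu_i$. We show by induction that, for $0\le j\le k$, the measure $\sum_{i\le j}\tilde\nu_i$ is a balanced measure plus $[M_j]_{\alpha_j}$.

Let $\pi=\pi_j+[M_{j-1}]_{\alpha_{j-1}}$, omitting the second term when $j=0$. Since $\alpha_{j-1}\le\alpha_j$, this measure is supported on $[-\alpha_j,\alpha_j]$. Its first moment is $M_j$. By (A.8), its mass is at most $C\varepsilon p_j\le c_0p_j/2$. The first term of (A.9) is therefore $|\pi|\Sigma_{\alpha_j}$ plus a nonnegative symmetric measure. Lemma 1 completes the induction step.

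The same argument runs from $j=J-1$ down to $j=k+1$. Since $\alpha_k=\alpha_{k+1}=1$, both runs end with an atom at $\pm1$. Removing the symmetric part of the sum of these two atoms, we find that $\tilde\nu$ is a balanced measure plus $[\lambda^{-1}\sum_i\mu_i]_1$. By (A.8), this last atom has mass at most $n^{-3}$. Moving it to zero gives $\nu_*$.

The decomposition has $O(k)$ components with explicit weights. Each is sampled from explicit one-dimensional laws, followed where needed by the rounding in Lemma 1. ∎

### Proof of Theorem 4

Let $f$ be given by (A.7), now with $h=h_k$ and $a=c_1k^{-\beta}$. By (A.1), we may choose $c_1$ so that $f\in\mathcal F$ and $a\le\lambda/3$. Note that $a^2\asymp r_n$. Use the first $n$ XOR variables as nodes, and call the other $4W$ variables the pool, where $W=\max(n,m)$.

*Step 1: one equation per network.* Greedily select $m$ disjoint revealed triples within the pool, without looking at their labels. At least $W$ pool variables remain unused at every stage. The probability that some set of $W$ pool variables contains no revealed triple is at most $2^{4W}\exp(-q\binom W3)$. This is $o(1)$, since $qW^2\ge n^\gamma$.

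In the planted model, let $t_{l1},t_{l2},t_{l3}$ be the hidden signs of the $l$th selected triple. Its label is $y_l=e_lt_{l1}t_{l2}t_{l3}$, where $\mathbb P(e_l=-1)=\eta$. All these signs and flips are independent of each other and of $s_1,\dots,s_n$.

*Step 2: covariates and network effects.* Draw each $w_l$ from its marginal law. If it is typical, draw the zero-sum vector of Lemma 2, and otherwise take the zero vector. Regard this vector as a mean-zero function $c_l:\{\pm1\}^2\to[-1,1]$. Its Fourier expansion is
$$c_l(t_1,t_2)=b_{l1}t_1+b_{l2}t_2+b_{l3}t_1t_2,\qquad|b_{lr}|\le1 .$$
The reduction knows these coefficients. It does not know
$$v_l=b_{l1}t_{l1}+b_{l2}t_{l2}+b_{l3}y_lt_{l3}=e_l\,c_l(e_lt_{l1},e_lt_{l2}).$$
Given a typical $w_l$, the variable $v_l$ has law $(1-\eta)\nu_*+\eta\nu_*^-$. By Lemma 2, the independent pairs $(v_l,w_l)_{l\le m}$ are jointly within $3mn^{-3}=o(1)$ of $(h_k(z_l),w_l)_{l\le m}$ in total variation.

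*Step 3: edges.* Draw independent $u_1,\dots,u_n$ with the law of $|\varphi(x)|$. The products $s_iu_i$ are then i.i.d. with the law of $\varphi(x)$.

For $i<j$, let $Y^{(r)}_{ijl}\in\{0,\pm1\}$ be the label of the triple formed by $i$, $j$ and the $r$th variable of the $l$th selected triple. When $r=3$, multiply this label by $y_l$. Independently for each $(i,j,l)$, set $A_{ijl}=1$ with probability
$$\frac16\sum_{r=1}^3\Big(|Y^{(r)}_{ijl}|+\frac{3a}\lambda u_iu_jb_{lr}Y^{(r)}_{ijl}\Big)\in[0,1].$$

Different entries use disjoint sets of triples. In the planted model, condition on the hidden signs, the equations within the pool, and the variables $u_i,w_l,c_l$. The entries are then independent, with
$$\mathbb P(A_{ijl}=1)=\frac q6\big(3+3a\,u_iu_js_is_jv_l\big)=\rho\big(1+a(s_iu_i)(s_ju_j)v_l\big).$$
Thus the law of $(A,w,(s_iu_i),(v_l))$ is within $o(1)$ in total variation of the law of $(A,w,(\varphi(x_i)),(h_k(z_l)))$ under $f$.

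*Step 4: the test.* Run the estimator on $(A,w)$. For each $(j,l)$, form the candidate vector $\hat s_i=\operatorname{sign}(\hat F_{ijl}-1)$, $i\in[n]$, with $\operatorname{sign}0=1$. Declare the instance planted if some candidate satisfies
$$\Big|\sum_{i<i'<i''\le n}y_{ii'i''}\hat s_i\hat s_{i'}\hat s_{i''}\Big|\ge\frac{\lambda qn^3}{12}.$$

These labels have not been used, so they are independent of the candidates given $s$. Since $qn^3\ge n$, Bernstein's inequality shows that all $nm$ sums are within $o(qn^3)$ of their conditional means, with probability $1-o(1)$. In the null model the means vanish, and the test errs with probability $o(1)$.

In the planted model, write $G_{ijl}=a(s_iu_i)(s_ju_j)v_l$ for $i\ne j$, and $G_{iil}=0$. By (A.1), Step 3 and Chebyshev's inequality, the following hold with probability $1-o(1)$: we have $\|G\|^2\ge c_2a^2$, and at most $n/100$ nodes have $u_i<1/100$. If the constant $c$ in the theorem is small enough, Markov's inequality gives $\|\hat F-F\|^2\le10^{-6}\|G\|^2$ with probability at least $0.9$.

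On these events, some pair $(j,l)$ with $g=as_ju_jv_l\ne0$ satisfies
$$\sum_{i\ne j}(\hat F_{ijl}-1-gs_iu_i)^2\le10^{-6}ng^2 .$$
Every $i\ne j$ with $\hat s_i\ne s_i\operatorname{sign}g$ contributes at least $g^2u_i^2$ to this sum. There are therefore at most $n/50$ such nodes, and $|\sum_i\hat s_is_i|\ge0.95n$. For this candidate, the conditional mean of the test sum has absolute value
$$\lambda q\Big(\tfrac16\Big|\sum_i\hat s_is_i\Big|^3+O(n^2)\Big)\ge\frac{\lambda qn^3}8 .$$
The two error probabilities thus sum to at most $0.1+o(1)$. ∎
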